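# FourierSpecNet with a Sublinear Number of Convolutions: Quantitative Consistency for the Boltzmann Collision Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast spectral solvers and the neural operator FourierSpecNet write the Boltzmann collision operator as a sum of $M$ filtered convolutions. The existing consistency statement for FourierSpecNet gives no bound on $M$. We prove that, for two-dimensional variable hard spheres with any restitution coefficient, $M=O(K^{0.99})$ convolutions reproduce the operator on all frequencies up to $K$, with error below any prescribed power of $1/K$. The operator can therefore be evaluated in $O(K^{2.99}\log K)$ operations. The two classical forms of the fast spectral method provably need order $K$ convolutions. In every dimension, $O(K+\log(1/\varepsilon))$ convolutions give accuracy $\varepsilon$. The dependence of our error bound on the bandwidth is optimal. The corresponding lower bound shows that the earlier consistency statement needs a correction, which we supply.

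## 1. Introduction

### 1.1. Motivation and main results

In Fourier variables, the collision operator $Q$ is a convolution weighted by a function of both input frequencies $l,m$. The fast Fourier transform (FFT) applies once the weight is written as
$$\sum_{t=1}^M\alpha_t(l)\beta_t(m)\gamma_t(l+m),\tag{1.1}$$
and the running time is proportional to $M$. Classical solvers obtain (1.1) from a quadrature rule. FourierSpecNet, introduced by Lee, Jung, Lim and Hwang [1], treats the three factors as free parameters supported on frequencies up to $N_{\rm trun}$. It is natural to ask whether this freedom reduces the number of convolutions.

The main theoretical result of [1], its Proposition 3.1, is qualitative. Under a decay hypothesis on the weight, it asserts that for each $\varepsilon>0$ some network approximates $Q(f,f)$ at every resolution $N$, up to the spectral truncation error and $\varepsilon\|f\|_{L^\infty}^2$. Neither $M$ nor $N_{\rm trun}$ is estimated. Our contributions are the following.

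- **Sublinear rank.** For two-dimensional variable hard spheres, $M=O(N_{\rm trun}^{0.99})$ suffices for every algebraic order of accuracy, uniformly over $f\in L^2$ (Theorem 3.1). Decompositions of the classical forms require $M\gtrsim N_{\rm trun}$ (Proposition 4.2).
- **A bound in every dimension.** For angle-independent kernels, $M=O(N_{\rm trun}+\log(1/\varepsilon))$ suffices.
- **Optimal dependence on the bandwidth.** The error on $H^r$ has order $N_{\rm trun}^{-r}$, and no network does better (Proposition 4.1). Consequently [1, Proposition 3.1] is false as stated. Its conclusion holds, with $L^2$ in place of $L^\infty$, if two constant filters in the loss term are left untruncated (Corollary 3.2).

### 1.2. Boltzmann equation

We use the usual truncated and periodized operator, scaled to the torus $D=[-\pi,\pi]^d$, $d\ge2$. Let $0<R\le\pi$ be the cutoff on the relative velocity, let $e\in[0,1]$ be the restitution coefficient, and put $c=(1+e)/4$. The operator in $\partial_tf=Q(f,f)$ is defined by
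$$\int_DQ(f,g)\varphi\,dv=\int_D\int_{|q|\le R}\int_{S^{d-1}}B(|q|)f(v)g(v-q)\big[\varphi(v-cq+c|q|\omega)-\varphi(v)\big]\,d\omega\,dq\,dv.$$
Throughout, $B\ge0$ and $0<\int_{|q|\le R}B(|q|)^2dq<\infty$. The variable hard sphere (VHS) model is $B=C_B|q|^\nu$ with $\nu>-d/2$. This includes all the cases in which [1] verifies its decay hypothesis, namely VHS kernels with $\nu>-1$ and rational $e$.

### 1.3. Related works

The spectral method of Pareschi and Russo [2] takes $O(K^{2d})$ operations for frequencies up to $K$. Mouhot and Pareschi [3] use one convolution per quadrature direction for kernels that factor in Carleman variables. Liu [5] recently extended this to a broad class of kernels, with $O(\log^2(1/\varepsilon))$ convolutions per direction. In these methods the output filters $\gamma_t$ are constant. Gamba, Haack, Hauck and Hu [4] treat general kernels with $O(K)$ convolutions per direction, and their input filters are plane waves. Few directions often suffice for smooth data, whereas our concern is accuracy for all resolved inputs. Yin, Cai and Wang [6] remove the angular quadrature for the linearized operator, and Wang and Cai [7] study neural collision operators with structural constraints. We know of no earlier uniformly accurate decomposition with $o(K)$ terms.

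Our proof borrows from fast matrix multiplication and harmonic analysis. Lemma 3.3 uses Behrend's construction [8] to isolate blocks, in the manner of Chandra, Furst and Lipton [9] and Coppersmith and Winograd [10]. Lemma 3.4 adapts the "two families" construction of Cohn, Kleinberg, Szegedy and Umans [11] to integer addition with carries. See [12] for matrix multiplication by sums of convolutions. Passing to limits of decompositions is the border rank idea of [13]. The induction on scales in Lemma 3.7 resembles that of Bejenaru, Herr and Tataru [14].

### 1.4. Outline of the paper

Section 2 collects the spectral formulas. Section 3 states and proves the consistency theorem. Section 4 gives the lower bounds, and Section 5 concludes. Appendix A contains a derivative estimate for the VHS weight.

## 2. Fourier spectral method

Let $\Lambda_N=\{l\in\mathbb Z^d:\|l\|_\infty\le N\}$, and let $f_N$ be the Fourier projection of $f$ onto $\Lambda_N$. We normalize the $L^2$ norm by $\|f\|=\|\hat f\|_{\ell^2}$. For a pair of frequencies $(l,m)$ we always write
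$$k=l+m,\qquad w=ck-m,\qquad \xi=c|k|,\qquad\eta=|w|.$$
The weak form gives
$$\hat Q_k(f,g)=\sum_{l+m=k}\big(G(l,m)-G(-m,m)\big)\hat f_l\hat g_m,\tag{2.1}$$
where
$$G(l,m)=F(\xi,\eta)=\int_0^RB(r)r^{d-1}J(r\xi)J(r\eta)\,dr,\qquad J(s)=\int_{S^{d-1}}\cos(s\omega_1)\,d\omega.$$
The loss weight is written $G(m,m)$ in [1], which agrees with (2.1) when $e=1$. In either form it is a single term of (1.1).

For a weight $\Gamma$, set $[\Gamma]^2=\sup_k\sum_m|\Gamma(k-m,m)|^2$. The Cauchy–Schwarz inequality gives
$$\Big\|\sum_{l+m=k}\Gamma(l,m)\hat f_l\hat g_m\Big\|_{\ell^2_k}\le[\Gamma]\,\|f\|\|g\|.\tag{2.2}$$
Let $\psi_\xi(q)=\mathbf 1_{|q|\le R}B(|q|)J(|q|\xi)$. Since $G=\int\psi_\xi(q)\mathrm e^{iq\cdot w}dq$, Parseval's identity gives
$$\sum_m|G(k-m,m)|^2=(2\pi)^d\int|\psi_\xi|^2dq.\tag{2.3}$$
In particular, $\|Q(f,g)\|\le C\|f\|\|g\|$.

The function $J$ is even and entire, its derivatives are bounded on $\mathbb R$, and $|J(s)|+|J'(s)|\le Cs^{-1/2}$ for $s>0$. The first two properties imply, uniformly in $\xi$,
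$$|\partial_u^jF(\xi,\sqrt u)|\le C_j(2+u)^{-j/2}\qquad(u\ge-1).\tag{2.4}$$

Call a function $\alpha(l)\beta(m)\gamma(l+m)$ *separable*. The *rank* of a function is the least number of separable terms that sum to it. Rank is subadditive and submultiplicative. Every quadratic form $\mathfrak q$ satisfies
$$\mathfrak q(\lambda k-m)=\lambda\mathfrak q(l)+(1-\lambda)\mathfrak q(m)-\lambda(1-\lambda)\mathfrak q(k)\qquad(\lambda\in\mathbb R).\tag{2.5}$$
Hence the exponential of a quadratic polynomial in $w$ is separable. A polynomial in $w$ of bounded degree, with coefficients depending arbitrarily on $k$, has bounded rank, as one sees by expanding it in monomials of $m$.

## 3. Consistency of FourierSpecNet

### 3.1. Statement of the results

A FourierSpecNet with $M$ channels is the operator
$$\hat Q^{nn}_k(f,f)=\sum_{t=1}^M\gamma_t(k)\big((\alpha_t\hat f)*(\beta_t\hat f)\big)_k,$$
with complex coefficients supported in $\Lambda_{N_{\rm trun}}$. Constants below may depend on $d,B,R,e$.

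**Theorem 3.1 (Quantitative consistency).** *Let $K\ge2$ be an integer and $0<\varepsilon<1$. There is a FourierSpecNet with $N_{\rm trun}=2K$ such that, for all $f\in L^2(D)$ and all $N$,*
$$\|Q(f,f)-Q^{nn}(f_N,f_N)\|\le C\|f\|\,\|f-f_{\min(N,K)}\|+\varepsilon\|f\|^2.\tag{3.1}$$
*Its number of channels can be chosen as follows.*

*(i) If $d=2$, $B$ is a VHS kernel and $\varepsilon\ge K^{-A}$ for a fixed $A>0$, then*
$$M\le C_AK^{0.99}.$$
*If $e$ is rational, all coefficients can also be taken of modulus at most $K^{C_A}$.*

*(ii) For every $d$ and $B$, one can take $M\le C(K+\log(1/\varepsilon))$.*

**Remark.** For $f\in H^r$, $r>0$, and $\varepsilon=K^{-r}$, the error is at most $C\min(N,K)^{-r}\|f\|\|f\|_{H^r}$. Once its coefficients are stored, the network in (i) is evaluated by zero-padded FFTs in $O(K^{2.99}\log K)$ arithmetic operations.

**Corollary 3.2 (Untruncated loss channel).** *Allow $\alpha_M=\gamma_M=1$ on all of $\mathbb Z^d$, which adds no parameters. For each $0<\varepsilon<1$ there is such a network with*
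$$\|Q(f,f)-Q^{nn}(f_N,f_N)\|\le C\|f\|\|f-f_N\|+\varepsilon\|f\|^2$$
*for all $f\in L^2(D)$ and all $N$. For VHS kernels with $\nu\ge0$, one can take $N_{\rm trun},M=O(\varepsilon^{-2})$, and $M=O(\varepsilon^{-1.98})$ if $d=2$.*

Most of the work concerns part (i). The weight $G$ is hardest to separate near the hypersurface $\xi=\eta$. On pieces of size about $\sqrt K$, this hypersurface is nearly a hyperplane. We show that a hyperplane has sublinear rank, and that all the pieces can be arranged in about $\sqrt K$ groups whose members share their convolutions.

In Sections 3.2 and 3.3 we assume the hypotheses of (i) and write $\Lambda=\Lambda_K$. Fix a small $\tau>0$ and put $h=K^\tau$. We may assume that $K$ is large, since bounded $K$ is handled by one term for each pair $(l,m)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $A$ and $\tau$. We write $a\lessapprox b$ if $a\lesssim h^Cb$ with an absolute exponent $C$.

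### 3.2. Two combinatorial lemmas

A *grid* with invertible real matrix $P$ and base point $(l_0,m_0)$ is the pair of maps
$$X=\lfloor P(l-l_0)\rfloor,\qquad Y=\lfloor P(m-m_0)\rfloor,$$
with integer parts taken coordinatewise. Its *cells* are the product sets on which $(X,Y)$ is constant. We have $X+Y\in\lfloor P(k-l_0-m_0)\rfloor-\{0,1\}^2$. Thus $X+Y$ is a function of $k$ once the parities of $X$ and $Y$ are fixed. In particular, a function of rank $r$ in $(X,Y)$ has rank at most $16r$ in $(l,m)$.

**Lemma 3.3 (Sharing convolutions).** *Let $\mathcal F\subset[-n,n]^4$ be a set of cell indices $(X,Y)$ of a grid, with $1\le n\lesssim K$. On each of these cells let a function of rank at most $r$ be given, extended by zero. Their sum has rank at most*

*(a) $K^{o(1)}r$, if $|aX-bY|\lesssim1$ on $\mathcal F$ for fixed positive integers $a,b$;*

*(b) $K^{o(1)}nr$, if $X_1-Y_2$ takes $O(1)$ values on $\mathcal F$;*

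*(c) $K^{o(1)}n^2r$ in all cases.*

*Proof.* Call a set of indices a *matching* if three of its members $(X,Y),(X',Y'),(X'',Y'')$ satisfy $X+Y'=X''+Y''$ only when they coincide.

Consider a matching within one parity class. For each cell, restrict the factors of its $t$-th term to its own values of $X$, $Y$ and $X+Y$. These are conditions on $l$, $m$ and $k$, respectively. Sum each of the three factors over the cells and multiply the three sums. All cross terms vanish by the matching property, so the whole matching needs only $r$ terms. It remains to partition $\mathcal F$ into matchings.

For fixed positive integers $a,b$, an interval of $O(K)$ integers has a colouring with $K^{o(1)}$ colours in which every monochromatic solution of
$$bx+ax'=(a+b)x''\tag{3.2}$$
has $x=x'=x''$. To see this, translate the interval into $[0,p^s)$, where $s=\lceil\sqrt{\log K}\rceil$ and $p=K^{o(1)}$. Colour a number with base-$p$ digits $x_i$ by $\sum x_i^2$ and by all the integers $\lfloor(a+b)x_i/p\rfloor$. For a monochromatic triple,
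$$|b(x_i-x_i'')+a(x_i'-x_i'')|<p,$$
so (3.2) must hold digit by digit. The three digit vectors lie on one sphere, and strict convexity forces them to agree.

Now let $\ell_1,\ell_2$ be fixed independent integer linear forms on $\mathbb Z^2$, and let $a_i,b_i$ be fixed positive integers. Partition $\mathcal F$ by the values of
$$d_i=a_i\ell_i(X)-b_i\ell_i(Y)\qquad(i=1,2)$$
and by the colours of $\ell_i(X)$ for the coefficients $(a_i,b_i)$. Within one class, $X+Y'=X''+Y''$ implies (3.2) for $\ell_i(X),\ell_i(X'),\ell_i(X'')$. Hence $X=X'=X''$. Since $X,d_1,d_2$ determine $Y$, each class is a matching.

For (a), use the coordinate forms and $(a_i,b_i)=(a,b)$, so that $(d_1,d_2)$ takes $O(1)$ values. For (c), use the coordinate forms and $a_i=b_i=1$, which gives $O(n^2)$ values. For (b), take
$$\ell_1(X)=X_1-2X_2,\quad(a_1,b_1)=(1,1),\qquad\ell_2(X)=X_1-X_2,\quad(a_2,b_2)=(2,1).$$
Then $d_2-d_1=X_1-Y_2$, so there are $O(n)$ values. ∎

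The obvious decomposition of $\mathbf 1\{X_1=Y_2\}$ uses one term for each common value. The next lemma improves on it and is the source of the power saving.

**Lemma 3.4 (Rank of a slab).** *For every interval $I$ and $n\ge1$, the function $\mathbf 1\{X_1-Y_2\in I\}$ has rank $O(n^{0.93})$ on $\mathbb Z^4\cap[-n,n]^4$.*

*Proof. Step 1: one coordinate.* Fix $p\ge3$ and let $s$ be even. Write residues modulo $p^s$ with $s$ base-$p$ digits, and let $\mathcal S$ be the family of sets of $s/2$ digit positions. Let $\mathcal Z_S$ be the set of residues whose digits vanish outside $S$. Every residue is uniquely $x_S+x_{S^c}$ with $x_S\in\mathcal Z_S$ and $x_{S^c}\in\mathcal Z_{S^c}$.

Let $\mathcal G$ be the set of residues with no digit equal to $0$ or $1$. For distinct $S,S'\in\mathcal S$,
$$(\mathcal Z_S+\mathcal Z_{(S')^c})\cap\mathcal G=\varnothing.\tag{3.3}$$
Indeed, both summands have digit $0$ at a position in $S'\setminus S$. The digit of their sum there is the incoming carry, which is $0$ or $1$.

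The density of $\mathcal G$ is $\mu=(1-2/p)^s$. By a random choice and the union bound, $O(s/\mu)$ translates $g+\mathcal G$ cover all residues. Choose a partition of the residues into sets $U_g\subset g+\mathcal G$. For $t=(g,\sigma)$, with $\sigma$ any residue, define
$$\mathsf a_t(x)=\mathbf 1\{x\in U_g\},\qquad\mathsf b_{t,S}(y)=\mathbf 1\{\sigma-y\in\mathcal Z_S\},\qquad\mathsf c_{t,S}(z)=\mathbf 1\{z-\sigma-g\in\mathcal Z_{S^c}\},$$
and $\pi_{t,S}(x)=\sigma-(x-g)_S$. There are $O\big(s(p^2/(p-2))^s\big)$ indices $t$.

Since $(\sigma-y)+(x+y-\sigma-g)=x-g$, the uniqueness above and (3.3) give the following property.

> $(*)$ For given $x,y,S,S'$, the product $\mathsf a_t(x)\mathsf b_{t,S}(y)\mathsf c_{t,S'}(x+y)$ vanishes for all $t$ if $S\ne S'$. If $S=S'$, it equals $1$ for exactly one $t$, and for that $t$ we have $y\equiv\pi_{t,S}(x)\pmod{p^s}$.

*Step 2: equality.* Apply Step 1 with $p=27$ and, using primed symbols, with $p=29$, for the same $s$. Let $2^j$ be the largest power of two not exceeding $|\mathcal S|$. Fix an injection $x\mapsto S(x)$ from residues modulo $2^j$ into $\mathcal S$. For each $(t,t')$ form the separable term with factors
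$$\begin{aligned}
\alpha(X)&=\mathsf a_t(X_2)\,\mathsf b'_{t',S(X_1)}(X_1)\,\mathbf 1\{X_1\equiv\pi_{t,S(X_1)}(X_2)\bmod27^s\},\\
\beta(Y)&=\mathsf b_{t,S(Y_2)}(Y_2)\,\mathsf a'_{t'}(Y_1)\,\mathbf 1\{Y_2\equiv\pi'_{t',S(Y_2)}(Y_1)\bmod29^s\},\\
\gamma(Z)&=\sum_{S\in\mathcal S}\mathsf c_{t,S}(Z_2)\,\mathsf c'_{t',S}(Z_1),\qquad Z=X+Y.
\end{aligned}$$
Apply $(*)$ to $(x,y)=(X_2,Y_2)$, and its primed version to $(x,y)=(Y_1,X_1)$. A summand indexed by $(t,t',S)$ can be nonzero only if $S=S(X_1)=S(Y_2)$. In that case exactly one pair $(t,t')$ makes all six factors $\mathsf a,\mathsf b,\mathsf c,\mathsf a',\mathsf b',\mathsf c'$ equal to $1$. For this pair, the two remaining indicators say that $X_1\equiv Y_2$ modulo $27^s$ and modulo $29^s$. By coprimality, the sum of all the terms is exactly
$$\mathbf 1\{X_1\equiv Y_2\bmod 2^j\,27^s\,29^s\}.$$
The modulus is $\gtrsim1566^s/s$. The number of terms is
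$$O\Big(s^2\Big(\frac{27^2}{25}\cdot\frac{29^2}{27}\Big)^s\Big)=O(909^s).$$
Choose the least even $s$ for which the modulus exceeds $2n$. Since $\log909/\log1566<0.927$, the function $\mathbf 1\{X_1=Y_2\}$ has rank $O(n^{0.927})$.

*Step 3: intervals.* After taking differences and translating, it suffices to treat $\mathbf 1\{X_1>Y_2\}$ for nonnegative coordinates of size $O(n)$. Looking at the highest binary digit where the two numbers differ gives
$$\mathbf 1\{X_1>Y_2\}=\sum_i\mathbf 1\big\{\lfloor X_1/2^{i+1}\rfloor=\lfloor Y_2/2^{i+1}\rfloor\big\}\,\mathrm{bit}_i(X_1)\big(1-\mathrm{bit}_i(Y_2)\big).$$
There are $O(\log 2n)$ summands. Apply Step 2 to each, through the grid with matrix $2^{-i-1}\mathrm{Id}$. ∎

### 3.3. Approximation of the kernel modes

For $\Omega\subset\Lambda^2$, let $\operatorname{cost}(\Omega)$ be the least rank of a function on $\Lambda^2$ that vanishes outside $\Omega$ and is within $K^{-A}$ of $G$ on $\Omega$. Cost is subadditive over disjoint unions.

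When $e$ is irrational, we also count limits of functions of rank at most $r$ as having rank at most $r$. This preserves the rules above and Lemma 3.3. It is harmless because our final goal is an approximation on a finite set. Limits are introduced only in Lemma 3.5.

Choose a power of two $L\asymp K^{0.989}$ and put
$$W=L^2/K\asymp K^{0.978}.$$
For $\lambda\in\{0,c,2c\}$ and a power of two $\Delta\ge1$, let $E_\lambda(\Delta)$ consist of the pairs in $\Lambda^2$ whose dyadic cube of side $\Delta$ in $\mathbb R^4$ contains a real point with $|\lambda k-m|\le\Delta$. These sets increase with $\Delta$. We have $|\lambda k-m|\lesssim\Delta$ on $E_\lambda(\Delta)$, and $|\lambda k-m|>\Delta$ throughout the other cubes. Set
$$E=E_0(L)\cup E_c(L)\cup E_{2c}(L).$$

**Lemma 3.5 (Degenerate frequencies).** *We have $\operatorname{cost}(E)\lessapprox L$.*

*Proof.* We first show that the indicator of $E_\lambda(\Delta)$ has rank at most $K^{o(1)}$. If $\lambda\in\{0,1\}$, it depends on one variable only. Otherwise $0<\lambda<1$, and the indices of the selected cubes satisfy $|\lambda X-(1-\lambda)Y|\le C$. For rational $\lambda$, apply Lemma 3.3(a).

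For irrational $\lambda$, fix the residues of $X,Y$ modulo an integer larger than $2C$. Among the pairs in this class with a given sum $Z$, a selected pair, if there is one, is the unique minimizer of $|\lambda Z-Y|^2$. Call the minimum $\mu_Z$. Consider $\exp(-t(|\lambda Z-Y|^2-\mu_Z))$, set to zero if no selected pair in the class has sum $Z$. This function is separable by (2.5), and on the class it tends to the required indicator as $t\to\infty$.

Split $E$ into three disjoint parts, each inside one $E_\lambda(L)$, by successive set differences. Intersect them with the shells $E_c(1)$ and $E_c(\Delta)\setminus E_c(\Delta/2)$, $2\le\Delta\lesssim K$. This gives $O(\log K)$ sets $\Omega$ whose indicators have rank at most $K^{o(1)}$. On each of them $1+\eta\asymp\Delta$, with $\Delta=1$ for the first shell.

Fix $\Omega$ and $k$. Then $m$ ranges over a set of diameter $O(L)$, so the values of $y=\eta^2/\Delta$ span an interval of length $O(L)$. On a sufficiently small fixed neighbourhood of this interval, $1+\Delta y\gtrsim\Delta^2$. By (2.4), every $y$-derivative of $F(\xi,\sqrt{\Delta y})$ is uniformly bounded there.

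Multiply this function by a smooth cutoff that equals $1$ on the interval, is supported in the neighbourhood, and has uniformly bounded derivatives. Expand the product in a Fourier series with a period $\Theta\asymp L$ independent of $k$. The $n$-th coefficient is $O((L/|n|)^j)$ for every fixed $j$. Keeping $|n|\le hL$ leaves an error $O(Lh^{1-j})$, which is below $K^{-A}$ for a large fixed $j$.

Each retained term is a function of $k$ times $\exp(2\pi in|w|^2/(\Theta\Delta))$, and is therefore separable. Multiply by $\mathbf 1_\Omega$ and sum over $\Omega$. ∎

The next two lemmas use the following decomposition, proved in Appendix A:
$$F(\xi,\eta)=\sum_{\kappa\in\{-R,0,R\}}\mathrm e^{i\kappa\eta}F_\kappa(\xi,\eta),\qquad|\partial_\eta^jF_\kappa|\le C_j\min(\eta,|\xi-\eta|)^{-j}.\tag{3.4}$$

**Lemma 3.6 (Away from $\xi=\eta$).** *Let $h\le s\le n\lesssim K$. Suppose that a product set $\Omega=U\times V\subset\Lambda^2$ has diameter $O(n)$, and that $\eta\ge L$ and $|\xi-\eta|\gtrsim s$ on $\Omega$. Then*
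$$\operatorname{cost}(\Omega)\lessapprox\big(n/\min(s,L^{2/3})\big)^2.$$

*Proof.* Put $s_0=\min(s,L^{2/3})$ and divide $\Omega$ by a grid of cubes of side $s_0/h$. By Lemma 3.3(c), it suffices to show that each piece has cost $O(1)$.

The values of $w$ on a piece lie in a ball of radius $O(s_0/h)$ about one of them, $w_0$. Let $\Pi$ be the quadratic Taylor polynomial of $|w|$ at $w_0$. The derivatives of $|w|$ of order $j\ge3$ are $O(L^{1-j})$ on the ball. Hence the derivatives of $|w|-\Pi(w)$ of every order $j\ge0$ are $O(L^{-2j/3})$ there.

For each $k$ occurring in the piece, $\big||w|-\xi\big|\gtrsim s$ throughout the ball. By (3.4), the function
$$\mathrm e^{i\kappa(|w|-\Pi(w))}F_\kappa(\xi,|w|)$$
has $w$-derivatives of order $j$ bounded by $C_js_0^{-j}$. Its Taylor polynomial of degree $j-1$ therefore has error $O(h^{-j})$. This polynomial has bounded rank, and $\mathrm e^{i\kappa\Pi(w)}$ is separable. Take a fixed $j>A/\tau$ and sum over $\kappa$. ∎

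Choose a power of two $n_0\asymp W/h$. Since $n_0\le L$, the set $\Lambda^2\setminus E$ is a union of sets $\mathcal C\cap\Lambda^2$, where $\mathcal C$ is a dyadic cube of side $n_0$. Write $m'=2ck-m$. On each such cube, $|m|,|m'|,\eta>L$.

**Lemma 3.7 (Nondegenerate cubes).** *Each such cube satisfies $\operatorname{cost}(\mathcal C\cap\Lambda^2)\lessapprox W^{0.965}$.*

*Proof.* If $|\xi-\eta|\ge n_0$ throughout $\mathcal C$, Lemma 3.6 gives the better bound $n_0^2L^{-4/3}\le L^{2/3}$. Otherwise choose $z_0\in\mathcal C$ with $|\xi-\eta|<n_0$, and let $\rho$ be the value of $\xi+\eta$ there. Then $L\le\rho\lesssim K$. Throughout $\mathcal C$ we have $\xi\asymp\eta\asymp\rho$ and $|\xi-\eta|\lesssim n_0$.

*Step 1: coordinates.* Since $m=ck-w$ and $m'=ck+w$, the quadratic function
$$H(l,m)=\frac{m\cdot m'}{\rho}=\frac{\xi^2-\eta^2}{\rho}$$
satisfies $|H|\asymp|\xi-\eta|$. Also $|m|^2+|m'|^2\asymp\rho^2$, so $|m||m'|\gtrsim L\rho$. As $|m\cdot m'|\lesssim n_0\rho=o(L\rho)$, it follows that $|\det(m,m')|\gtrsim L\rho$.

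For $z\in\mathcal C$, let $P_z$ be the matrix with rows
$$\nabla_lH=\frac{2cm}{\rho},\qquad-\nabla_mH=\frac{(1-2c)m-m'}{\rho},$$
evaluated at $z$. Then
$$\|P_z\|\lesssim1,\qquad\|P_z^{-1}\|\lesssim\rho/L,\qquad\|P_z-P_{z_0}\|\lesssim n_0/\rho.$$
Define $|x|_*=|P_{z_0}x|$. Since $n_0=o(L)$, we have $|P_zx|\asymp|x|_*$ uniformly in $z$. Moreover, $|x|\lesssim(\rho/L)|x|_*$. The second derivatives of $H$ are $O(1/\rho)$, and $\rho/L^2\lesssim1/W$. Consequently,
$$H(z+(x,y))=H(z)+(P_zx)_1-(P_zy)_2+O\big((|x|_*+|y|_*)^2/W\big).\tag{3.5}$$

Let $\Phi(n)$ be the largest cost of a product set $U\times V\subset\mathcal C\cap\Lambda^2$ whose factors have $|\cdot|_*$-diameter at most $n$. We need to bound $\Phi(n_1)$, where $n_1=Cn_0$.

*Step 2: reduction of scale.* Let $\sqrt W/h\le n\le n_1$, and take such a product set with a point $z$ in it. Use the grid based at $z$ with matrix $C_1(h/n)P_z$. For a large constant $C_1$, the factors of its cells have $|\cdot|_*$-diameter at most $n/h$. The relevant indices are $O(h)$. Since $hn/W\lesssim1$, (3.5) gives
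$$C_1(h/n)H=b+X_1-Y_2+O(1),\qquad b=C_1(h/n)H(z).$$

Let $C_2$ be a large constant. By Lemma 3.3(b), the pieces of $U\times V$ with $|b+X_1-Y_2|\le C_2$ have total cost at most $K^{o(1)}h\,\Phi(n/h)$. Each of the other $O(h^4)$ pieces satisfies $|\xi-\eta|\gtrsim n/h$ and has Euclidean diameter $O((n/h)K/L)$. Applying Lemma 3.6 to them, we obtain
$$\Phi(n)\le K^{o(1)}h\,\Phi(n/h)+O\big(h^C(K/L)^2(1+n^2L^{-4/3})\big),\tag{3.6}$$
with $C$ absolute.

*Step 3: the last scale.* We claim that
$$\Phi(\sqrt W/h)\lessapprox W^{0.465}.\tag{3.7}$$
Take a product set at this scale and a point $z$ in it. Use the grid based at $z$ with matrix $hP_z$, whose relevant indices are $O(\sqrt W)$. By (3.5),
$$H=\sigma+O(1/h),\qquad\sigma=H(z)+(X_1-Y_2)/h.$$
Partition the range of $\sigma$ into $O(h\log K)$ intervals. We arrange that each has an associated number $S$, with $1\le S\lesssim\rho$, such that its length is at most $S/h$ and $1+|\sigma|\asymp S$ on it. By Lemma 3.4, the indicator of each corresponding slab has rank $O(W^{0.465})$. It suffices to approximate $G$ on each slab by a function of bounded rank.

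On a slab with $k$ fixed, the values of $u=\eta^2=\xi^2-\rho H$ span an interval of length $O(\rho S/h)$, on which $u\asymp\rho^2$. If $S$ is below a large constant, (2.4) shows that a Taylor polynomial in $u$ of degree $j-1$ approximates $F(\xi,\sqrt u)$ within $O(h^{-j})$.

For larger $S$ we have $|\xi-\sqrt u|\gtrsim S$ on this interval. Then (3.4) and the chain rule give
$$|\partial_u^jF_\kappa(\xi,\sqrt u)|\lesssim(\rho S)^{-j},$$
so each $F_\kappa$ has such a Taylor approximation. The product set has Euclidean diameter $O(\sqrt K/h)$, which is less than $L^{2/3}/h$. The proof of Lemma 3.6 therefore also approximates $\mathrm e^{i\kappa\eta}$ on it within $O(h^{-j})$, with bounded rank.

All the polynomials in $u=|w|^2$ used here have bounded degree and coefficients depending only on $k$, so they have bounded rank. Taking $j>A/\tau$ proves (3.7).

*Step 4: iteration.* Apply (3.6) starting from $n_1$ until the scale first falls below $\sqrt W/h$. It is then at least $\sqrt W/h^2$. There are at most $1/\tau$ steps, so the factor accumulated on reaching scale $n$ is $K^{o(1)}n_1/n$. With (3.7), this yields
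$$\Phi(n_1)\lessapprox W^{1/2}W^{0.465}+(K/L)^2\big(W^{1/2}+W^2L^{-4/3}\big).$$
The second term is $O(K^{0.511}+L^{2/3})=O(W^{0.965})$. ∎

### 3.4. Proofs of the main results

*Proof of Theorem 3.1.* Suppose that a function $\Gamma$ of rank at most $M-1$ satisfies
$$|\Gamma-G|\le\varepsilon(2K+1)^{-d/2}\quad\text{on }\Lambda_K^2.\tag{3.8}$$
Append the separable term $-G(-m,m)$. Restrict all $\alpha_t,\beta_t$ to $\Lambda_K$ and all $\gamma_t$ to $\Lambda_{2K}$. With $n=\min(N,K)$, inequality (2.2) gives
$$\|Q^{nn}(f_N,f_N)-Q(f_n,f_n)\|\le\varepsilon\|f\|^2.$$
Bilinearity and boundedness of $Q$ give $\|Q(f,f)-Q(f_n,f_n)\|\le C\|f\|\|f-f_n\|$. Thus (3.8) implies (3.1).

For (i), Lemmas 3.5 and 3.7, together with Lemma 3.3(c), give
$$\operatorname{cost}(\Lambda^2)\lessapprox L+(K/n_0)^2W^{0.965}\lessapprox K^{0.989}+K^{0.044+0.94377}\lesssim K^{0.989}.$$
Choose $\tau$ so small that the hidden power of $h$ is at most $K^{0.001}$. Using $A+2$ in place of $A$ gives (3.8) with strict inequality. For irrational $e$, we may therefore replace the limit by a sufficiently close function of the same rank.

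For rational $e$, no limits occur. The factors we used are indicators, sums of at most $K^{O(1)}$ indicators, exponentials of modulus one, bounded Fourier coefficients, and monomials and polynomial coefficients of size $K^{O(1)}$. Each final factor is a product of boundedly many of these, since the sums in Lemma 3.3 have disjoint supports. This proves the bound on the coefficients.

For (ii), note that $\eta\le\sqrt dK$ on $\Lambda_K^2$. Replace $J(r\eta)$ by its Taylor polynomial of degree $2p-2$. This changes $F$ by at most $C(R\sqrt dK)^{2p}/(2p)!$. For some $p=O(K+\log(1/\varepsilon))$, the change is less than half the tolerance in (3.8).

The result is a polynomial of degree less than $p$ in $u=|w|^2$, with coefficients depending on $k$. Replace $u$ by $(\mathrm e^{tu}-1)/t$, with $t>0$ so small that (3.8) holds. We obtain a combination of the $p$ functions $\mathrm e^{jt|w|^2}$, $0\le j<p$, with coefficients depending on $k$. By (2.5), its rank is at most $p$. ∎

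*Proof of Corollary 3.2.* Let $\delta_K=[G\,\mathbf 1_{(\Lambda_K^2)^c}]$. Use the gain channels constructed above with accuracy $\varepsilon/2$, and the loss weight $-\mathbf 1_{\Lambda_K}(m)G(-m,m)$ for all $l$. The omitted part of the loss weight is controlled by the term $k=0$ in the definition of $\delta_K$. By (2.2), the total bilinear error is at most $2\delta_K+\varepsilon/2$.

The right side of (2.3) tends to zero as $|k|\to\infty$, by dominated convergence. For each of the finitely many remaining $k$, the tail of the convergent sum over $m$ tends to zero. Hence $\delta_K\to0$, which proves the first assertion.

For VHS kernels with $\nu\ge0$, the decay of $J$ gives
$$\sum_m|G(k-m,m)|^2\lesssim(1+|k|)^{-1}.\tag{3.9}$$
This is $O(1/K)$ if $|k|>K/4$. If $|k|\le K/4$, every omitted pair has $|w|\ge K/2$. Take an $O(K)$-Lipschitz cutoff $0\le\chi\le1$ that is supported in $1/K\le|q|\le R$ and equals $1$ on $2/K\le|q|\le R-1/K$. The bounds on $J$ and $J'$ give
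$$\int|(1-\chi)\psi_\xi|^2\lesssim K^{-1},\qquad\int|\nabla(\chi\psi_\xi)|^2\lesssim K+\xi+\log K\lesssim K.$$
By Parseval's identity, the sum of $|G|^2$ over $|w|\ge K/2$ is $O(1/K)$. Thus $\delta_K\lesssim K^{-1/2}$. Take $K\asymp\varepsilon^{-2}$ and use the channel counts of Theorem 3.1. ∎

## 4. Lower bounds

### 4.1. The bandwidth

**Proposition 4.1.** *For each $r\ge0$ there are $c_r,C_r>0$ with the following property. For every FourierSpecNet, with any number of channels, there is a trigonometric polynomial $f$ with $0\le f\le2$ and $\|f\|_{H^r}\le C_r$ such that*
$$\|Q(f,f)-Q^{nn}(f_N,f_N)\|\ge c_rN_{\rm trun}^{-r}\qquad\text{for all }N.$$

*Proof.* Let $f=1+|p|^{-r}\cos(p\cdot v)$ with $p\in\mathbb Z^d\setminus\{0\}$. By (2.1),
$$\hat Q_p(f,f)=\tfrac12|p|^{-r}\big(G(p,0)+G(0,p)-G(-p,p)-G(0,0)\big).$$
The first three weights tend to zero as $|p|\to\infty$, while $G(0,0)>0$. Choose $p\notin\Lambda_{N_{\rm trun}}$ sufficiently large, with $|p|\lesssim N_{\rm trun}$. Then $|\hat Q_p|\ge G(0,0)|p|^{-r}/4$, whereas $\hat Q_p^{nn}=0$. ∎

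For this $f$ with $r=0$, the bound asserted in [1, Proposition 3.1], taken with any positive Sobolev index, tends to $4\varepsilon$ as $N\to\infty$. It therefore fails for small $\varepsilon$, already for elastic Maxwellian molecules. The reason is that the loss weight does not decay in $l$, although the proof in [1] truncates it in that variable. Corollary 3.2 removes this truncation.

### 4.2. The classical decompositions

**Proposition 4.2.** *Let $d=2$, $e=1$, and let $B$ be a VHS kernel with $\nu\ge0$. Suppose that a sum (1.1) is within $K^{-2}$ of $G$ on $\Lambda_K^2$, with $K$ large. If every $\gamma_t$ is constant, or if every $\alpha_t$ is a plane wave $\mathrm e^{ix_t\cdot l}$, then $M\gtrsim K$.*

*Proof.* Here $J=2\pi J_0$, and the asymptotics of the Bessel function $J_0$ give
$$F(\xi,\xi)=C_B\int_0^Rr^{1+\nu}J(r\xi)^2dr\gtrsim(1+\xi)^{-1}.$$
In the first case, consider the matrix $(G(l,m^\perp))_{l,m\in\Lambda_K}$, where $\perp$ denotes rotation by a right angle. In the second, consider $(G(k-m,m))_{k,m\in\Lambda_{\lfloor K/2\rfloor}}$.

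In both matrices the diagonal entries have $\xi=\eta\lesssim K$, so the trace is $\gtrsim K$. By (3.9), the squared Frobenius norm is $\lesssim K$. An entrywise perturbation of size $K^{-2}$ changes the trace and the Frobenius norm by $O(1)$.

Let $\mathsf T$ be the corresponding matrix formed from (1.1). In either case it has matrix rank at most $M$. Hence
$$M\ge|\operatorname{tr}\mathsf T|^2/\|\mathsf T\|_F^2\gtrsim K.\qquad∎$$

These two cases are the forms of decomposition used in [3, 5] and in [4], respectively. By (3.8), unrestricted filters reach the same entrywise accuracy with $O(K^{0.99})$ terms.

## 5. Conclusion

We have given a consistency theorem for FourierSpecNet with explicit channel counts and optimal dependence on the bandwidth. In two dimensions, its three free filters reduce the number of convolutions by a power of $K$ compared with both classical forms of the fast spectral method.

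The result concerns what the architecture can represent, and does not show that training finds these coefficients. The constants are large and the exponent $0.99$ is not optimized, so we claim no speed-up at practical resolutions. The optimal exponent remains open, as does the existence of a sublinear bound in three dimensions.

## Appendix A. Derivatives of the kernel modes for the VHS model

**Lemma A.1.** *Let $d=2$ and $B=C_B|q|^\nu$ with $\nu>-1$. Then (3.4) holds for all $j\ge0$, $\xi\ge0$ and $\eta>0$ with $\eta\ne\xi$.*

*Proof.* Choose a smooth function $\chi$ on the circle, supported in $|\theta|\le3\pi/4$, with $\chi(\theta)+\chi(\theta+\pi)=1$. Then
$$J(s)=\sum_\pm\mathrm e^{\pm is}a_\pm(s),\qquad a_\pm(s)=\int\chi(\theta)\mathrm e^{\pm is(\cos\theta-1)}d\theta.$$
On the exponential in the integrand, $s\partial_s$ acts as $\tan(\theta/2)\partial_\theta$. Repeated integration by parts shows that $(s\partial_s)^ja_\pm$ is bounded for every $j$.

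Write $1=\chi_0+\chi_R$ smoothly on $[0,R]$, where $\chi_0$ vanishes near $R$ and $\chi_R$ vanishes near $0$. Then $F$ is a sum of eight terms $\mathrm e^{ir_0s}I(s,\eta)$, with $r_0\in\{0,R\}$, $s=\pm\eta\pm'\xi$ and
$$I(s,\eta)=C_B\int_0^R\mathrm e^{i(r-r_0)s}\chi_{r_0}(r)\,r^{1+\nu}a_\pm(r\eta)a_{\pm'}(r\xi)\,dr.$$

Regard $s$ and $\eta$ as independent variables. On the exponential, $s\partial_s$ acts as $(r-r_0)\partial_r$. On the support of $\chi_{r_0}$, this vector field is a smooth multiple of $r\partial_r$. It vanishes at $r_0$, and the cutoff vanishes near the other endpoint, so integration by parts produces no boundary terms. The bounds on $a_\pm$ now show that $(s\partial_s)^n(\eta\partial_\eta)^jI$ is bounded for all $n,j$, uniformly in $\xi$. Equivalently,
$$|\partial_s^n\partial_\eta^jI|\le C_{n,j}|s|^{-n}\eta^{-j}.$$
Substitute $s=\pm\eta\pm'\xi$, for which $|s|\ge|\xi-\eta|$, and group the terms according to $\kappa=\pm r_0$. The chain rule gives (3.4). ∎
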